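\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}[1]{\mathsf{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\title{The higher-order SVD bound for function-valued tensors\\ characterizes Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For tensors with entries in a Hilbert space, the higher-order SVD bounds the error of Tucker approximation by the root sum of squares of the low-rank errors of the unfoldings.
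The paper determines how far this bound extends to entries in a real Banach space $X$ of dimension at least two, with errors measured in $\ell_2(X)$.
The smallest constant valid for all orders, sizes, and ranks is exactly the Banach--Mazur distance $D$ from $X$ to a Hilbert space.
For a fixed order $d\geq2$, it lies between $\sqrt{(1+(d-1)D^2)/d}$ and $D$, so matrices already detect whether $X$ is isometric, or isomorphic, to a Hilbert space.
For matrices over $L^p(\Omega)$ or $W^{1,p}(\Omega)$ with $1\leq p<\infty$, the optimal constant for ranks up to $r$ has order $r^{|1/2-1/p|}$.
If the ranks may be enlarged by any amount that does not depend on the size of the tensor, a constant independent of the order exists if and only if $X$ has type~2.
The main construction adapts port-based teleportation from quantum information theory.
\end{abstract}

\section{Introduction}
Solving a PDE at the nodes of a Cartesian grid in a $d$-dimensional parameter domain produces a tensor whose entries are functions.
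Budzinskiy, Kazeev, and Olshanskii~\cite{BKO} build reduced-order models from Tucker approximations of such tensors, assuming that the entries lie in a Hilbert space.
Their benchmark is the higher-order singular value decomposition (HOSVD), whose error bound~\cite[\S~3.4]{BKO} gives
\begin{equation}\label{eq:main}
 e(\A;r_1,\ldots,r_d)\leq K\bigg(\sum_{k=1}^d e_k(\A;r_k)^2\bigg)^{1/2}
\end{equation}
with $K=1$.
Here $e$ is the distance from $\A$ to the tensors of Tucker rank at most $(r_1,\ldots,r_d)$, and $e_k$ is the distance when only the $k$th rank is constrained.
Thus parameters that can be compressed one at a time can be compressed together.

Inequality~\eqref{eq:main} mentions neither an inner product nor an SVD, and there is reason to want it in other norms.
For instance, the non-Newtonian flow of~\cite[\S~5.1]{BKO} is approximated in $H^1$, although the energy space of a power-law fluid is $W^{1,p}$.
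This paper asks for which Banach spaces $X$ the inequality remains true.

For a real space $X$ with $\dim X\geq2$, we show that the best constant $K_d(X)$ for tensors of order $d\geq2$ satisfies
\[
 \sqrt{\frac{1+(d-1)D(X)^2}{d}}\leq K_d(X)\leq D(X),
 \qquad\text{and hence}\qquad \sup_{d}K_d(X)=D(X),
\]
where $D(X)$ is the Banach--Mazur distance from $X$ to a Hilbert space.
The upper bound comes from replacing the norm by a Hilbert norm and applying~\cite{BKO}.
The lower bound says that, uniformly in the order, no choice of factors and core has a better guarantee of the form~\eqref{eq:main}.
In particular, the Hilbert-space assumption is necessary for $K=1$.

Two further results describe what remains in other spaces.
For matrices over $L^p$ or $W^{1,p}$, $1\leq p<\infty$, the constant grows with the rank exactly like $r^{|1/2-1/p|}$; for tensors and $2<p<\infty$, the exponent grows linearly with $d$.
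If the approximant may have larger ranks, bounded independently of the size of the tensor, then a constant independent of $d$ exists precisely when $X$ has type~2.

\subsection{Outline}
Section~\ref{sec:matrix} fixes the notation, reduces the problem to prescribed factors, and presents an explicit matrix example.
Section~\ref{sec:tensor} proves the main theorem.
Its key step shows that~\eqref{eq:main}, if valid for all tensors, survives when the entries of the residuals are mixed by an arbitrary orthogonal matrix before the norm is taken.
Section~\ref{sec:lp} treats Lebesgue and Sobolev spaces, and Section~\ref{sec:type} treats enlarged ranks.

\subsection{Relation to prior work on the higher-order SVD}
The scalar case of~\eqref{eq:main} is due to De Lathauwer, De Moor, and Vandewalle~\cite{DDV}.
It extends to tensor products of Hilbert spaces~\cite{Hackbusch}, and the function-valued formulations are in~\cite[Thm.~6.3]{Budzinskiy} and~\cite{BKO}.
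Bachmayr, Nouy, and Schneider~\cite[Prop.~2.7]{BNS} use its analogue for trees to turn widths into rank estimates in $L^2$; in $L^\infty$ they use a direct construction instead.

Two limitations of the HOSVD are known in settings that retain an inner product.
Fahrbach and Ghadiri~\cite{FG} prove that its error can exceed the best Tucker error by a factor arbitrarily close to $\sqrt d$.
Hoyos and Kileel~\cite{HK} show that its guarantee can fail over noncommutative $\ast$-algebras.
Our lower bounds compare the \emph{best} Tucker error with the errors of the unfoldings.
They therefore apply to every approximant, including Tucker-cross approximants, but do not compare an algorithm with the best Tucker error.
We are not aware of an earlier determination of the constant in~\eqref{eq:main} for Banach-valued tensors.
A combinatorial relative of the question is the robust testability of product codes~\cite{BS}.

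\subsection{Related work on Banach spaces and nonlocal measurements}
We use the description of $D(X)$ by orthogonal matrices, which goes back to Lindenstrauss and Pe{\l}czy\'nski~\cite{LP} and Kwapie\'n~\cite{Kwapien}.
It shows that orthogonal projections need not be contractions on $\ell_2(X)$, so the usual proof of~\eqref{eq:main} breaks down.
It does not by itself exclude other approximants.
The positive result in Section~\ref{sec:type} combines the theorem of Ivanisvili, van Handel, and Volberg~\cite{IHV} on Enflo type with a discretization in the manner of Pe{\l}czy\'nski and Rosenthal~\cite{PR}.

Vaidman~\cite{Vaidman} discovered that a joint quantum measurement can be simulated by separate measurements on an entangled state.
Lemma~\ref{lem:local} is a real linear-algebraic form of this fact.
Its two-mode construction is the protocol of Beigi and K\"onig~\cite{BK}, which combines ordinary~\cite{Bennett} and port-based~\cite{IH} teleportation; we prove the form we need in full.
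Banach-space geometry has been used to study the resources of such protocols~\cite{JKPP}, whereas we use the protocols to obtain a result about Banach spaces.
The example in Section~\ref{sec:lp} uses the code states of~\cite{CS}.

\section{Low-rank approximation with Banach-valued entries}\label{sec:matrix}
Throughout, $X$ is a real Banach space with $\dim X\geq2$, $d\geq2$, and $[n]=\{1,\ldots,n\}$.
An array $\A$ with entries in $X$ has the norm
\[
 \|\A\|=\Big(\sum_i\|\A(i)\|_X^2\Big)^{1/2}.
\]
Sans-serif letters denote real matrices, which act on $X$-valued arrays by the usual formulas.
Their spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.
The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:frob}
 \|\M M\x\|\leq\|\M M\|_F\|\x\|,\qquad \x\in X^n.
\end{equation}

An \emph{isometry} is a real matrix with orthonormal columns.
It need not preserve the norm of an $X$-valued vector.
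We call an isometry a \emph{splitting} if each row has at most one nonzero entry.
The columns of a splitting $\M S$ have disjoint supports, so
\begin{equation}\label{eq:split}
 \|\M S\x\|=\|\x\|,\qquad \|\M S^\top\mathbf y\|\leq\|\mathbf y\|
\end{equation}
for all $X$-valued vectors $\x,\mathbf y$.
Products and Kronecker products of splittings are splittings.

\subsection{Ranks and approximation errors}
As in~\cite{BKO}, the mode-$k$ rank of $\B\in X^{n_1\times\cdots\times n_d}$ is the number of linearly independent rows of its mode-$k$ unfolding, and the Tucker rank is the tuple of these numbers.
Let $V_k\subseteq\R^{n_k}$ be a subspace with orthogonal projection $\M P_k$.
We say that $\B$ \emph{lies in $V_k$ in mode $k$} if $\B\times_k\M P_k=\B$.
The mode-$k$ rank is the smallest dimension of such a subspace, attained by the orthogonal complement of $\{z:\B\times_kz^\top=0\}$.

Let $e_k(\A;r_k)$ be the infimum of $\|\A-\B\|$ over all $\B$ of mode-$k$ rank at most $r_k$, and let $e(\A;r_1,\ldots,r_d)$ be the infimum under all $d$ constraints.
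Denote by $K_d(X,r)$ the smallest $K$ for which~\eqref{eq:main} holds for tensors of all sizes and all $r_1,\ldots,r_d\in[r]$, and set
\[
 K_d(X)=\sup_rK_d(X,r).
\]
Appending a mode of size one shows that $K_{d+1}(X,r)\geq K_d(X,r)$.

\subsection{Prescribed factors}
Given subspaces $V_1,\ldots,V_d$, let $\delta_k(\A)$ be the distance from $\A$ to the tensors that lie in $V_k$ in mode $k$.
Let $\delta(\A)$ be the distance to those that do so in every mode.
For lower bounds it suffices to consider these distances, because large additional blocks force the choice of subspaces.

\begin{lemma}\label{lem:pin}
Let $\dim V_k\leq r$ for all $k$, and let $K=K_d(X,2r)$ be finite. Then
\[
 \delta(\A)\leq K\Big(\sum_{k=1}^d\delta_k(\A)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $v_{k,1},\ldots,v_{k,r_k}$ be an orthonormal basis of $V_k$.
Add $r$ new indices to every mode, with coordinate vectors $f_1,\ldots,f_r$, and extend $\A$ by zeros.
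Choose linearly independent $x,y\in X$ and put
\[
 \A_t=\A+t\sum_{k=1}^d\sum_{j=1}^{r_k}(f_j\otimes\cdots\otimes v_{k,j}\otimes\cdots\otimes f_j)\,x
 +t^2\sum_{j=1}^r f_j^{\otimes d}\,y,
\]
where $v_{k,j}$ occupies position $k$.
The added terms lie in $V_k\oplus\R^r$ in mode $k$, so $e_k(\A_t;r_k+r)\leq\delta_k(\A)$.
Write $s^2=\sum_k\delta_k(\A)^2$.
There is a tensor $\C_t$ of Tucker rank at most $(r_1+r,\ldots,r_d+r)$ with $\|\A_t-\C_t\|\leq Ks+1/t$.
Let $\C_t^0$ be its subtensor on the old indices; it is bounded as $t\to\infty$.

Fix $k$ and a unit vector $w\in\R^{n_k}$ orthogonal to $V_k$.
By counting dimensions, there is a unit vector
\[
 z=\alpha w+\sum_{j=1}^{r_k}\beta_jv_{k,j}+\sum_{j=1}^r\gamma_jf_j
 \quad\text{with}\quad \C_t\times_kz^\top=0.
\]
Then $\A_t\times_kz^\top=O(1)$.
Its entry at the $j$th new index of all remaining modes is $t\beta_jx+t^2\gamma_jy$, where $\beta_j=0$ for $j>r_k$.
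Since $x,y$ are independent, $\beta_j=O(t^{-1})$ and $\gamma_j=O(t^{-2})$, and hence $|\alpha|\to1$.

Now restrict the identity $\C_t\times_kz^\top=0$ to the old indices of the remaining modes.
Entries of $\C_t$ with exactly one new index are $O(t)$, so $\C_t^0\times_kw^\top=O(t^{-1})$.
Letting $w$ run through a basis gives $\C_t^0\times_k(\M I-\M P_k)=O(t^{-1})$ for every $k$.
Consequently
\[
 \delta(\A)\leq\|\A-\C_t^0\times_1\M P_1\cdots\times_d\M P_d\|
 \leq\|\A-\C_t^0\|+O(t^{-1})\leq Ks+O(t^{-1}).\qedhere
\]
\end{proof}

\subsection{A matrix example}
Let $m\geq2$ be a power of two, let $\F_m$ be the field with $m$ elements, and let $\chi(a)=(-1)^{\operatorname{tr}a}$, where $\operatorname{tr}:\F_m\to\F_2$ is the trace.
Then $\chi(a+b)=\chi(a)\chi(b)$ and $\chi(a^2)=\chi(a)$.
The Walsh matrix $\M F(a,b)=m^{-1/2}\chi(ab)$ is symmetric and orthogonal.
Its graph
\begin{equation}\label{eq:graph}
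 V=\{(v,\M Fv):v\in\R^m\}\subset\R^{2m}
\end{equation}
will be the prescribed subspace in both modes.

\begin{proposition}\label{prop:walsh}
For every nonzero $\x\in X^m$, we have $K_2(X,2m)\geq\|\x\|/(\sqrt2\,\|\M F\x\|)$.
\end{proposition}
\begin{proof}
Define the symmetric matrix $\mathbf Y(a,b)=m^{-1/2}\chi(ab)\,\x(a+b)$.
Substitution in the sums gives
\begin{align*}
 (\M F\mathbf Y)(a,b)&=m^{-1/2}\chi(b(a+b))\,(\M F\x)(a+b),\\
 (\M F\mathbf Y\M F)(a,b)&=m^{-1}\sum_c\chi((a+c)(b+c))\,(\M F\x)(c)
 =m^{-1/2}\chi(ab)\,\x(a+b+1).
\end{align*}
Thus $\|\M F\mathbf Y\|=\|\mathbf Y\M F\|=\|\M F\x\|$.
Moreover, the maps $\M S:\x\mapsto\mathbf Y$ and $\M S'=(\M F\otimes\M F)\M S$ are both splittings.
Consider
\[
 \mathbf A=\begin{bmatrix}\mathbf Y&0\\0&-\M F\mathbf Y\M F\end{bmatrix},\qquad
 \mathbf B=\begin{bmatrix}\mathbf Y&-\mathbf Y\M F\\ \M F\mathbf Y&-\M F\mathbf Y\M F\end{bmatrix}.
\]
The matrix $\mathbf B$ lies in $V$ in mode 1, and $\mathbf B^\top$ does so in mode 2.
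Hence $\delta_k(\mathbf A)\leq\sqrt2\|\M F\x\|$ for $k=1,2$.

A matrix $\mathbf C$ that lies in $V$ in both modes has diagonal blocks $\mathbf G$ and $\M F\mathbf G\M F$ for some $\mathbf G$.
Put $\mathbf g=\M S^\top\mathbf G$.
Applying $\M S^\top$ and $\M S'^\top$ to the diagonal blocks of $\mathbf A-\mathbf C$ and using~\eqref{eq:split}, we obtain
\[
 \|\mathbf A-\mathbf C\|^2\geq\|\x-\mathbf g\|^2+\|\x+\mathbf g\|^2\geq2\|\x\|^2.
\]
Lemma~\ref{lem:pin} finishes the proof.
\end{proof}

Either constraint alone can be met by filling in the off-diagonal blocks, which is cheap when $\|\M F\x\|$ is small.
Meeting both requires a change in the diagonal blocks.
The example depends on the identities of the Walsh matrix; the next section removes this dependence.

\section{Tucker approximation of Banach-valued tensors}\label{sec:tensor}
The Banach--Mazur distance $D(X)\in[1,\infty]$ is the infimum of all $D$ for which some inner-product norm $|\cdot|$ on $X$ satisfies $\|x\|_X\leq|x|\leq D\|x\|_X$.
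We use the following classical formula~\cite{LP,Kwapien}; see~\cite[Ch.~2]{Pisier} for a proof:
\begin{equation}\label{eq:kwapien}
 D(X)=\sup\big\{\|\M Q\x\|:\ m\geq1,\ \M Q\in\R^{m\times m}\text{ orthogonal},\ \x\in X^m,\ \|\x\|=1\big\}.
\end{equation}

\subsection{Local isometries}
A \emph{local isometry} on $\R^{q_1}\otimes\cdots\otimes\R^{q_d}$ is a map
\begin{equation}\label{eq:local}
 \M Jz=(\M U_1\otimes\cdots\otimes\M U_d)(z\otimes\psi),
\end{equation}
where $\psi\in\R^{a_1}\otimes\cdots\otimes\R^{a_d}$ is a unit vector and $\M U_k:\R^{q_k}\otimes\R^{a_k}\to\R^{n_k}$ is an isometry acting on the $k$th modes of $z$ and $\psi$.
Local isometries are isometries, and a composition of local isometries is local.
They respect the division into modes, and yet they can imitate any isometry up to a splitting.

\begin{lemma}\label{lem:local}
For every isometry $\M T:\R^{q_1}\otimes\cdots\otimes\R^{q_d}\to\R^M$ and every $\eps>0$, there exist a local isometry $\M J$ and a splitting $\M S$ with $\|\M J-\M S\M T\|_F\leq\eps$.
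\end{lemma}
\begin{proof}
In the first three steps, $d=2$ and $m=q_1q_2$.
Coordinate vectors are denoted by $\mathrm e_a$.

\textbf{1.} Let $G$ be the group of signed permutation matrices of size $q_2$.
The average of $g_{cb}g_{c'b'}$ over $G$ is $1/q_2$ if $(c,b)=(c',b')$ and zero otherwise.
Therefore
\[
 \mathrm e_b\otimes\mathrm e_c\mapsto\sqrt{q_2/|G|}\sum_{g\in G}g_{cb}\,\mathrm e_g
\]
is an isometry.
Use it as $\M U_2$, with $\M U_1=\M I$ and $\psi=q_2^{-1/2}\sum_c\mathrm e_c\otimes\mathrm e_c$.
The resulting local isometry is
\[
 \M J_1z=|G|^{-1/2}\sum_{g\in G}\hat gz\otimes\mathrm e_g\in\R^m\otimes\R^{G},
 \qquad \hat g=\M I_{q_1}\otimes g.
\]

\textbf{2.} Take an integer $N\geq m^2$ and append $\psi'=m^{-N/2}\sum_{a\in[m]^N}\mathrm e_a\otimes\mathrm e_a$ to $\M J_1z$.
In the second mode, apply the isometry
\[
 \mathrm e_g\otimes\mathrm e_a\mapsto\mathrm e_g\otimes\M T_g\mathrm e_{a_1}\otimes\cdots\otimes\M T_g\mathrm e_{a_N},
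 \qquad \M T_g=\M T\hat g^\top.
\]
In the first mode, apply the matrix $\M W$ obtained by stacking $N^{-1/2}\M W_1,\ldots,N^{-1/2}\M W_N$, where
\[
 \M W_j(u\otimes\mathrm e_a)=\sqrt m\,u(a_j)\,\mathrm e_{a\setminus j},\qquad u\in\R^m,
\]
and $a\setminus j$ is $a$ with its $j$th component deleted.
The result is indexed by $(j,a\setminus j)$ in the first mode and by $(g,b)\in G\times[M]^N$ in the second.
Since $\M T_g\hat g=\M T$, its entries are
\[
 \big(|G|Nm^{N-1}\big)^{-1/2}\Big(\prod_{l\neq j}\M T_g(b_l,a_l)\Big)(\M Tz)(b_j).
\]
Hence the result is $\M S\M Tz$, where $\M S$ has at most one nonzero entry per row.
Each column of $\M S$ has squared norm
$(|G|Nm^{N-1})^{-1}\sum_{g,j}\|\M T_g\|_F^{2(N-1)}=1$, so $\M S$ is a splitting.

\textbf{3.} It remains to replace $\M W$ by an isometry.
Let $\tau$ be the trace divided by the dimension $m^{N+1}$, and let $\M E^{(j)}_{ab}$ be the matrix unit acting on factor $j\in\{0,\ldots,N\}$.
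Then $\M R_j=\M W_j^\top\M W_j=m\sum_{a,b}\M E^{(0)}_{ab}\M E^{(j)}_{ab}$, whence
\[
 \tau(\M R_j)=1,\qquad \tau(\M R_j^2)=m^2,\qquad \tau(\M R_j\M R_l)=1\quad(j\neq l).
\]
As $\M W^\top\M W=N^{-1}\sum_j\M R_j$, we get $\tau((\M W^\top\M W-\M I)^2)=(m^2-1)/N$.
The matrix $\M W$ has at least as many rows as columns, so it has a polar decomposition with an isometric factor $\M U$.
Its singular values satisfy $|\sigma-1|\leq|\sigma^2-1|$, and thus $\|\M U-\M W\|_F^2\leq m^{N+3}/N$.

Let $\M J$ be the local isometry obtained by using $\M U$ in place of $\M W$.
The map $\Delta:u\mapsto((\M U-\M W)\otimes\M I)(u\otimes\psi')$ satisfies $\|\Delta\|_F^2=m^{-N}\|\M U-\M W\|_F^2$.
The isometry in the second mode does not change Frobenius norms, so
\[
 \|\M J-\M S\M T\|_F^2=|G|^{-1}\sum_g\|\Delta\hat g\|_F^2\leq m^3/N.
\]
A large $N$ proves the lemma for $d=2$.

\textbf{4.} For $d>2$, merge the first $d-1$ modes.
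The case of two modes gives $\M J_0z=(\M U'\otimes\M U_d)(z\otimes\psi)$ with $\psi\in\R^{a'}\otimes\R^{a_d}$ and $\|\M J_0-\M S_0\M T\|_F\leq\eps/2$.
Regard $\M U'$ as an isometry on $d-1$ modes by attaching $\R^{a'}$ to mode $d-1$.
By induction, $\|\M J'-\M S'\M U'\|_F\leq\eps/(2\sqrt{q_1\cdots q_d})$ for a local isometry $\M J'$ and a splitting $\M S'$.
Then $\M Jz=(\M J'\otimes\M U_d)(z\otimes\psi)$ is a local isometry on $d$ modes, and $\|\M J-(\M S'\otimes\M I)\M J_0\|_F\leq\eps/2$.
Take $\M S=(\M S'\otimes\M I)\M S_0$.
\end{proof}

\subsection{Orthogonal mixing of the entries}
Let $\Z\in X^{q_1\times\cdots\times q_d}$, let $L_k\subseteq\R^{q_k}$ be subspaces, and let $\M T$ be an orthogonal matrix of size $q_1\cdots q_d$ that acts on vectorized tensors.
Define $\delta^{\M T}(\Z)$ and $\delta_k^{\M T}(\Z)$ like $\delta(\Z)$ and $\delta_k(\Z)$, with the subspaces $L_k$ and the norm $\Y\mapsto\|\M T\Y\|$.

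\begin{proposition}\label{prop:mix}
If $K_d(X)$ is finite, then $\delta^{\M T}(\Z)\leq K_d(X)\big(\sum_k\delta_k^{\M T}(\Z)^2\big)^{1/2}$.
\end{proposition}
\begin{proof}
Take $\M J$ and $\M S$ from Lemma~\ref{lem:local}, so that $\|\M J\M T^\top-\M S\|_F\leq\eps$.
By~\eqref{eq:frob} and~\eqref{eq:split},
\[
 \|\M J\Y\|\leq(1+\eps)\|\M T\Y\|,\qquad \|\M T\M J^\top\Y'\|\leq(1+\eps)\|\Y'\|
\]
for all $X$-valued $\Y,\Y'$.
In the notation of~\eqref{eq:local}, set $\A=\M J\Z$ and $V_k=\M U_k(L_k\otimes\R^{a_k})$.

If $\B$ lies in $L_k$ in mode $k$, then $\M J\B$ lies in $V_k$ in mode $k$.
Hence $\delta_k(\A)\leq(1+\eps)\delta_k^{\M T}(\Z)$.
The map $\M J^\top$ applies $\M U_k^\top$ in each mode and then contracts with $\psi$.
Thus, if $\C$ lies in $V_k$ in every mode, then $\M J^\top\C$ lies in $L_k$ in every mode.
Since $\Z-\M J^\top\C=\M J^\top(\A-\C)$, we get $\delta^{\M T}(\Z)\leq(1+\eps)\delta(\A)$.
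Apply Lemma~\ref{lem:pin} to $\A$ and let $\eps\to0$.
\end{proof}

\subsection{The optimal constant}
\begin{theorem}\label{thm:main}
Let $X$ be a real Banach space with $\dim X\geq2$, and let $D=D(X)\in[1,\infty]$.
For every $d\geq2$,
\[
 \sqrt{\frac{1+(d-1)D^2}{d}}\leq K_d(X)\leq\min\bigg\{D,\ \frac{1+\sqrt{d-1}\,D}{\sqrt d}\bigg\}.
\]
Consequently,
\begin{enumerate}
 \item $\sup_dK_d(X)=D(X)$;
 \item $K_d(X)<\infty$ if and only if $X$ is isomorphic to a Hilbert space;
 \item $K_d(X)=1$ if and only if the norm of $X$ comes from an inner product.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bound.}
Let $\M Q\in\R^{m\times m}$ be orthogonal, $\|\x\|=1$, and $\lambda=\|\M Q\x\|$.
We work in $(\R^2)^{\otimes d}\otimes\R^m$, with $\R^m$ attached to mode $d$.
Let $L_k=\operatorname{span}\{\mathrm e_1\}$ for $k<d$ and $L_d=\mathrm e_1\otimes\R^m$.
Put $c_0=\mathrm e_1^{\otimes d}$, let $c_k$ be $c_0$ with its $k$th factor replaced by $\mathrm e_2$, and set
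\[
 c=c_1+\cdots+c_d,\qquad \Z=c\otimes\x.
\]
Choose an orthogonal matrix $\M O$ of size $2^d$ with first row $c^\top/\sqrt d$, and let
\[
 \M T=\operatorname{diag}(\M Q,\M I_m,\ldots,\M I_m)(\M O\otimes\M I_m).
\]

A tensor that lies in $L_k$ in every mode has the form $c_0\otimes\mathbf y$.
Since $c_0\perp c$, the first block of $\M T(\Z-c_0\otimes\mathbf y)$ is $\sqrt d\,\M Q\x$.
Therefore $\delta^{\M T}(\Z)^2\geq d\lambda^2$.

For $l\neq k$, the tensor $c_l\otimes\x$ lies in $L_k$ in mode $k$.
Hence $u\otimes\x$ is an admissible mode-$k$ residual for every
\[
 u=c_k+\beta\sum_{l\in[d]\setminus\{k\}}c_l=(1-\beta)\Big(c_k-\frac cd\Big)+\frac{1+(d-1)\beta}{d}\,c,\qquad\beta\in\R.
\]
The two terms on the right are orthogonal, and
\[
 \|\M T(u\otimes\x)\|^2=\frac{(d-1)(1-\beta)^2+\lambda^2(1+(d-1)\beta)^2}{d}.
\]
With $\kappa=1+(d-1)\lambda^2$ and $\beta=(1-\lambda^2)/\kappa$, this equals $d\lambda^2/\kappa$.
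Proposition~\ref{prop:mix} gives $K_d(X)^2\geq\kappa/d$, and~\eqref{eq:kwapien} yields the lower bound.

\emph{Upper bounds.}
Let $|\cdot|$ be an inner-product norm with $\|x\|_X\leq|x|\leq D'\|x\|_X$, extended to tensors by summing squares.
Let $\B_k$ lie in $V_k$ in mode $k$, where $\dim V_k\leq r_k$, and put $\E_k=\A-\B_k$ and $s^2=\sum_k\|\E_k\|^2$.
For $\omega\subseteq[d]$, let $\Pi_\omega$ apply $\M I-\M P_k$ in the modes $k\in\omega$ and $\M P_k$ in the others.
With respect to $|\cdot|$, these are mutually orthogonal projections that sum to the identity, and $\Pi_\omega\B_k=0$ for $k\in\omega$.
The standard HOSVD argument gives
\[
 \|\A-\Pi_\emptyset\A\|^2\leq\sum_{\omega\neq\emptyset}|\Pi_\omega\A|^2
 \leq\sum_k\sum_{\omega\ni k}|\Pi_\omega\E_k|^2\leq D'^2s^2.
\]

For the second bound, let a bar denote the average over $k$.
If one of $d$ vectors $b_k$ in an inner-product space is zero, the other differences $b_k-\bar b$ sum to $\bar b$, so $\sum_k|b_k-\bar b|^2\geq\frac d{d-1}|\bar b|^2$.
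Apply this to $b_k=\Pi_\omega\B_k$ and sum over $\omega\neq\emptyset$.
Since $\A=\bar\B+\bar\E$ and $\B_k-\bar\B=\bar\E-\E_k$,
\begin{equation}\label{eq:avg}
 \|\A-\Pi_\emptyset\bar\B\|\leq\|\bar\E\|+\Big(\frac{d-1}d\sum_k|\E_k-\bar\E|^2\Big)^{1/2}.
\end{equation}
Here $\|\bar\E\|\leq s/\sqrt d$ and $\sum_k|\E_k-\bar\E|^2\leq\sum_k|\E_k|^2\leq D'^2s^2$.
Taking infima over the $\B_k$ and over $D'$ proves both upper bounds.

The three consequences follow, because $D(X)=1$ implies the parallelogram law.
\end{proof}

\section{Tensors over Lebesgue and Sobolev spaces}\label{sec:lp}
The tensors behind Theorem~\ref{thm:main} have very large ranks.
In the spaces used for PDEs, explicit examples show how the constant grows with the rank.
Let $1\leq p<\infty$ and $\theta=|1/2-1/p|$.
For a subspace $X$ of an $L^p$ space,
\begin{equation}\label{eq:interp}
 \|\M M\x\|\leq\|\M M\|_2^{1-2\theta}\|\M M\|_F^{2\theta}\|\x\|.
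\end{equation}
This follows by complex interpolation~\cite[\S~5.1]{BL} between the spectral-norm bound on $\ell_2(L^2)$ and the bound~\eqref{eq:frob} on $\ell_2(L^1)$ or $\ell_2(L^\infty)$.
Both endpoint bounds hold for complex-valued functions.

\subsection{Dependence on the rank}
The next theorem applies to $L^p(\Omega)$, $W^{1,p}(\Omega)$, and $W^{1,p}_0(\Omega)$ on any nonempty open set $\Omega$.
The Sobolev norm is taken as $\|u\|^p=\|u\|_p^p+\sum_j\|\partial_ju\|_p^p$, so that $u\mapsto(u,\nabla u)$ is an isometric embedding into an $L^p$ space.

\begin{theorem}\label{thm:lp}
Let $X$ be a closed subspace of a real $L^p$ space, $1\leq p<\infty$, that contains infinitely many nonzero functions with pairwise disjoint supports. Then
\begin{enumerate}
 \item $K_d(X,r)\leq2\sqrt d\,r^{(d-1)\theta}$ for all $d\geq2$ and $r\geq1$;
 \item $r^\theta/\sqrt8\leq K_2(X,r)\leq\sqrt8\,r^\theta$ for $r\geq4$;
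 \item $K_d(X,r)\geq2^{-d}d^{-1/2}r^{\lfloor d/2\rfloor\theta}$ for $p>2$, $d\geq2$, and $r\geq4d$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{1.} Take $\B_k,\E_k,\M P_k$ as in the previous proof, and let $\C=\B_1\times_2\M P_2\cdots\times_d\M P_d$. Then
\[
 \A-\C=\E_1\times_2\M P_2\cdots\times_d\M P_d
 +\sum_{k=2}^d\E_k\times_2\M P_2\cdots\times_{k-1}\M P_{k-1}\times_k(\M I-\M P_k).
\]
By~\eqref{eq:interp}, each $\M P_k$ acts with norm at most $r^\theta$.
Thus $\|\A-\C\|\leq2r^{(d-1)\theta}\sum_k\|\E_k\|$, and the Cauchy--Schwarz inequality gives the claim.

\textbf{2.} Choose a power of two $m$ with $r/4<m\leq r/2$.
If the entries of $\x\in X^m$ are disjointly supported unit vectors, then $\|\x\|=m^{1/2}$ and $\|\M F\x\|=m^{1/p}$.
Proposition~\ref{prop:walsh}, applied to $\x$ or to $\M F\x$, gives $K_2(X,r)\geq m^\theta/\sqrt2\geq r^\theta/\sqrt8$.
The upper bound is part one.

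\textbf{3.} By monotonicity in the order, we may assume $d=2h$.
Choose $m$ as in part two; then $m\geq d$.
Let $\Gamma\subset\F_m^d$ consist of the values of the polynomials of degree less than $h$ at $d$ distinct points.
Restriction to any $h$ coordinates maps $\Gamma$ bijectively onto $\F_m^h$.
Let $\psi=m^{-h/2}\mathbf 1_\Gamma$, and let $\M F_\omega$ apply $\M F$ in the modes $k\in\omega$.
Then $\M F_{[d]}\psi=m^{-h/2}\mathbf 1_{\Gamma^\perp}$, where $|\Gamma^\perp|=m^h$.
If $|\omega|=h$, the sum defining an entry of $\M F_\omega\psi$ has exactly one nonzero term, of modulus $m^{-h}$.
With $p'$ conjugate to $p$, we obtain
\begin{align*}
 \|\M F_\omega\psi\|_p&=m^{-h\theta},\quad \|\M F_\omega\psi\|_{p'}=m^{h\theta}&&\text{for }\omega\in\{\emptyset,[d]\},\\
 \|\M F_\omega\psi\|_p&=m^{-2h\theta}&&\text{for }|\omega|=h.
\end{align*}

For $u,v\in\F_m^d$, put $\psi_{u,v}(a)=\chi(u\cdot a)\psi(a+v)$.
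Choose disjointly supported unit vectors $\varphi_{u,v}\in X$, with norming functions $\varphi^*_{u,v}=|\varphi_{u,v}|^{p-1}\operatorname{sign}\varphi_{u,v}\in L^{p'}$, and define
\[
 \Y=\sum_{u,v}\psi_{u,v}\,\varphi_{u,v},\qquad \Phi=\sum_{u,v}\psi_{u,v}\,\varphi^*_{u,v}.
\]
Their pairing, summed over all entries, is $\langle\Phi,\Y\rangle=m^{2d}$.
We have $\M F_\omega\psi_{u,v}=\pm(\M F_\omega\psi)_{u',v'}$, where $(u',v')$ results from exchanging $u_k$ and $v_k$ for $k\in\omega$.
Hence each entry of $\M F_\omega\Y$ has norm $m^{d/p}\|\M F_\omega\psi\|_p$, and the same computation applies to $\Phi$.
With $\nu=m^{d/2+d/p}$,
\[
 \|\M F_\omega\Y\|=\nu\|\M F_\omega\psi\|_p,\qquad
 \|\M F_\omega\Phi\|_{\ell_2(L^{p'})}=m^{2d}\nu^{-1}\|\M F_\omega\psi\|_{p'}.
\]

Prescribe the subspace~\eqref{eq:graph} in every mode.
A tensor of size $2m\times\cdots\times2m$ has $2^d$ blocks, labeled by the set $\omega$ of modes in which the second half of the indices is used.
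It lies in $V$ in mode $k$ exactly when, for all $\omega\not\ni k$, applying $\M F$ in mode $k$ to block $\omega$ gives block $\omega\cup\{k\}$.
Let $\A$ have the blocks $\operatorname{sign}(h-|\omega|)\M F_\omega\Y$.
The mode-$k$ constraint can be met by replacing each zero block, $|\omega|=h$, with one of $\pm\M F_\omega\Y$.
Thus $\delta_k(\A)\leq2^{d/2}\nu m^{-2h\theta}$.
A tensor $\C$ that meets all constraints has the blocks $\M F_\omega\G$ for some $\G$, and
\[
 2m^{2d}=\langle\Phi,\Y-\G\rangle+\langle\M F_{[d]}\Phi,\M F_{[d]}(\Y+\G)\rangle
 \leq\sqrt2\,m^{2d+h\theta}\nu^{-1}\|\A-\C\|.
\]
Hence $\delta(\A)\geq\nu m^{-h\theta}$.
Lemma~\ref{lem:pin} gives $K_d(X,r)\geq2^{-d/2}d^{-1/2}m^{h\theta}$, and $m^{h\theta}\geq2^{-d/2}r^{h\theta}$.
\end{proof}

Theorem~\ref{thm:lp} determines the exponent for matrices.
For $d\geq3$ and $p\neq2$, the exact exponent is not determined here.

\begin{remark}
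The lower bound of Theorem~\ref{thm:main} is the best possible in terms of $d$ and $D$.
Indeed, the map $(\E_k)_k\mapsto(\sqrt d\,\bar\E,(\E_k-\bar\E)_k)$ is given by an isometry with $d$ columns.
For $X\subseteq L^p$, \eqref{eq:interp} therefore gives $d\|\bar\E\|^2+\sum_k\|\E_k-\bar\E\|^2\leq d^{2\theta}s^2$.
The Cauchy--Schwarz inequality in~\eqref{eq:avg} then yields
\[
 K_d(X)\leq d^\theta\sqrt{(1+(d-1)D(X)^2)/d}.
\]
It is classical that $D(\ell_p^m)=m^\theta$; see~\cite{TJ}.
Given $1<D<\infty$, let $m\to\infty$ and choose $p$ so that $m^\theta=D$.
Then $d^\theta\to1$.
\end{remark}

\subsection{Reduced-order modeling}
Computed solutions lie in a finite-element space $X_h\subset W^{1,p}(\Omega)$, on which all norms are equivalent.
Let $\dim X_h=n\geq2$, and suppose that $X_h$ contains $m$ nonzero functions with disjoint supports.
Then $X_h$ contains $\ell_p^m$ isometrically, and $D(X_h)\leq n^\theta$ by Lewis's theorem on $n$-dimensional subspaces of $L^p$~\cite{Lewis}.
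Theorem~\ref{thm:main} gives
\[
 m^\theta\leq\sup_dK_d(X_h)\leq n^\theta.
\]
For elements of fixed degree on shape-regular meshes, $m$ can be taken proportional to $n$.
The worst-case constant then has order $n^{|1/2-1/p|}$, already for two parameters.
This statement concerns arbitrary tensors over $X_h$; the solutions of a particular PDE may behave better.

\section{Approximation with enlarged ranks}\label{sec:type}
A natural response to Theorem~\ref{thm:main} is to allow a rank $R\geq r$ that depends on $d$ and $r$, but not on the size of the tensor:
\begin{equation}\label{eq:large}
 e(\A;R,\ldots,R)\leq K\Big(\sum_{k=1}^de_k(\A;r)^2\Big)^{1/2}.
\end{equation}
Let $\sigma$ be uniformly distributed on $\{\pm1\}^m$.
The space $X$ has \emph{type 2} if there is a finite constant $T$ with $\Ex\|\sum_j\sigma_jx_j\|_X^2\leq T^2\sum_j\|x_j\|_X^2$ for all $m$ and all $x_j\in X$.
The least such constant is $T_2(X)$.
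By~\cite[Thm.~1.1]{IHV}, every function $h:\{\pm1\}^m\to X$ then satisfies
\begin{equation}\label{eq:enflo}
 \Ex\|h(\sigma)-h(-\sigma)\|_X^2\leq\frac{\pi^2}2T_2(X)^2\sum_{k=1}^m\Ex\|h(\sigma)-h(\sigma^{(k)})\|_X^2,
\end{equation}
where $\sigma^{(k)}$ is $\sigma$ with its $k$th sign reversed.

\begin{theorem}\label{thm:type}
Let $X$ be a real Banach space.
\begin{enumerate}
 \item If $X$ has type 2 and $0<\eps\leq1$, then~\eqref{eq:large} holds with $K=\sqrt2\,\pi\exp(3\eps)\,T_2(X)$ for all $d\geq2$, $r\geq1$, and $R\geq1+(3d\sqrt r/\eps)^r$.
 \item Suppose that $K$ is finite and that for every $d$ there is an $R$ such that~\eqref{eq:large} holds with $r=1$ for all tensors of order $d$. Then $T_2(X)\leq\sqrt2K$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{1.} Let $f,g_1,\ldots,g_d$ be $X$-valued functions on a product of $d$ finite probability spaces, with $g_k$ independent of the $k$th variable.
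We claim that
\begin{equation}\label{eq:es}
 \Ex\|f-\Ex f\|_X^2\leq2\pi^2T_2(X)^2\sum_k\Ex\|f-g_k\|_X^2.
\end{equation}
Draw independent points $i,i'$, and let $i^\sigma$ take its $k$th component from $i$ or $i'$ according to $\sigma_k$.
Apply~\eqref{eq:enflo} to $h(\sigma)=f(i^\sigma)$ and average over $i,i'$.
The points $i^\sigma$ and $i^{-\sigma}$ are independent, so the left side is at least $\Ex\|f-\Ex f\|_X^2$ by Jensen's inequality.
In the $k$th difference on the right, $f$ may be replaced by $f-g_k$, so its mean square is at most $4\Ex\|f-g_k\|_X^2$.
This proves~\eqref{eq:es}.

Next, let $\M P=\M V\M V^\top$, where $\M V$ is an isometry with at most $r$ columns and with rows $v_i$.
Put $\rho=\eps/d$ and choose a $(\rho/\sqrt r)$-net of the unit sphere with at most $(3\sqrt r/\rho)^r$ points.
Group the indices with $v_i\neq0$ into cells according to a net point nearest to $v_i/\|v_i\|_2$, and set $w(i)=\|v_i\|_2$.
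The remaining indices form one more cell, on which $w=1$.
Let $\M Q$ be the orthogonal projection onto the span of the restrictions of $w$ to the cells.
Its rank is at most $R$.

Replacing each nonzero $v_i$ by $w(i)$ times its net point gives a matrix whose columns lie in the range of $\M Q$ and whose Frobenius distance from $\M V$ is at most $\rho$.
Thus $\|(\M I-\M Q)\M P\|_F\leq\rho$.
The matrix $\M Z=\M I-(\M I-\M Q)\M P$ satisfies $\M Z\M P=\M Q\M P$.
By~\eqref{eq:frob} and the Neumann series, $\M Z$ and $\M Z^{-1}$ act on $X$-valued vectors with norms at most $1+\rho$ and $(1-\rho)^{-1}$.

Given tensors $\B_k$ of mode-$k$ rank at most $r$, carry out this construction in each mode.
A prime will denote multiplication by $\M Z_1,\ldots,\M Z_d$ in the respective modes.
Then $\B_k'\times_k\M Q_k=\B_k'$.
On a product of cells, write $\A'=wf$ and $\B_k'=wg_k$ with $w(i)=\prod_kw_k(i_k)$, and use the product probability measure proportional to $w^2$.
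There, $g_k$ does not depend on $i_k$, and $\A'\times_1\M Q_1\cdots\times_d\M Q_d$ equals $w\,\Ex f$.
Multiplying~\eqref{eq:es} by the sum of $w^2$ over the product of cells and adding the results gives
\[
 \|\A'-\A'\times_1\M Q_1\cdots\times_d\M Q_d\|^2\leq2\pi^2T_2(X)^2\sum_k\|\A'-\B_k'\|^2.
\]
The tensor $\C=\A'\times_1\M Z_1^{-1}\M Q_1\cdots\times_d\M Z_d^{-1}\M Q_d$ has all ranks at most $R$, and
\[
 \|\A-\C\|\leq\sqrt2\,\pi T_2(X)\Big(\frac{1+\rho}{1-\rho}\Big)^d\Big(\sum_k\|\A-\B_k\|^2\Big)^{1/2}.
\]
Finally, $(1+\rho)/(1-\rho)\leq\exp(3\rho)$ for $\rho\leq1/2$.

\textbf{2.} Fix $x_1,\ldots,x_m\in X$, not all zero.
Let $f(\sigma)=\sum_j\sigma_jx_j$ and $s^2=\Ex\|f(\sigma)\|_X^2$.
Set $d=2m$ and take the corresponding $R$.
For a power of two $N\geq2$, let $\M H$ be the Kronecker product of a Hadamard matrix of size $N/2$ with
$\big[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\big]$.
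Its entries are signs with sum zero, and $\|\M H\|_2=\sqrt{2N}$.
For uniform $i\in[N]^d$, the variables $\xi_j(i)=\M H(i_{2j-1},i_{2j})$ are independent uniform signs.

Define $\A(i)=f(\xi(i))$, and divide all tensor norms by $N^{d/2}$, so that $\|\A\|=s$.
Deleting the term $\xi_jx_j$ leaves a tensor that is constant along modes $2j-1$ and $2j$.
Hence $\sum_ke_k(\A;1)^2\leq2\sum_j\|x_j\|_X^2$.

By the Hahn--Banach theorem, there is an odd function $\phi:\{\pm1\}^m\to X^*$ with $\|\phi(\sigma)\|_{X^*}=\|f(\sigma)\|_X$ and $\langle\phi(\sigma),f(\sigma)\rangle=\|f(\sigma)\|_X^2$.
Its Walsh expansion $\phi(\sigma)=\sum_{\omega\neq\emptyset}\phi_\omega\prod_{j\in\omega}\sigma_j$ has no constant term.
Let $\C$ have all ranks at most $R$.
We may assume $\|\C\|\leq2s$, since otherwise $\|\A-\C\|\geq s$.

For $\omega\neq\emptyset$, pick $j\in\omega$ and fix all indices except $i_{2j-1},i_{2j}$.
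The resulting slice $\M C$ of the real tensor $\langle\phi_\omega,\C\rangle$ has rank at most $R$, so $|\langle\M H,\M C\rangle|\leq\sqrt{2NR}\,\|\M C\|_F$.
Averaging over the fixed indices and summing over $\omega$ gives
\[
 |\Ex\langle\phi(\xi),\C\rangle|\leq2s\sqrt{2R/N}\sum_\omega\|\phi_\omega\|_{X^*}.
\]
Thus $s\|\A-\C\|\geq\Ex\langle\phi(\xi),\A-\C\rangle\geq s^2-O(N^{-1/2})$, uniformly in $\C$.
Letting $N\to\infty$ in~\eqref{eq:large} gives $s^2\leq2K^2\sum_j\|x_j\|_X^2$.
\end{proof}

Among the spaces $W^{1,p}(\Omega)$ with $1\leq p<\infty$, exactly those with $p\geq2$ have type 2.
There are therefore three cases.
For $p=2$, the bound of~\cite{BKO} holds as stated.
For $p>2$, it fails with every constant, already for matrices, but holds with enlarged ranks and a constant independent of the order.
For $p<2$, no size-independent enlargement of the ranks gives a constant independent of the order.

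\end{document}
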